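# The Sample Complexity of Rényi-Fair Learning for Continuous Attributes and Treatments

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine, up to logarithmic factors, how much data is needed to learn a real-valued predictor whose Rényi maximal correlation with a continuous sensitive attribute is at most $\varepsilon$, conditionally on each value of a continuous outcome. For a class of pseudo-dimension $D$ and an excess risk $\alpha$, the answer is

$$D(\alpha\varepsilon)^{-2-p/t}+\sqrt D\,(\alpha\varepsilon^2)^{-1-p/(2t)-d/(4s)},$$

where $(p,t)$ and $(d,s)$ are the dimension and smoothness of the outcome and of the attribute. Their joint law may be unknown when $s\ge d/4$. The constraint holds on the population, without slack, and the lower bound applies to all learners. No smoothness is assumed in the features or the predictions. In this generality the maximal correlation of a given model cannot be certified from any amount of data. It can nevertheless be enforced, because one fixed heavy-tailed randomization of the prediction reduces the constraint to a finite matrix inequality.

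## 1. Introduction

When the sensitive attribute is an age or an income, and the decision is a price or a score, fairness cannot be checked by comparing a few rates. Mary, Calauzènes and El Karoui (2019) proposed to use the Hirschfeld-Gebelein-Rényi maximal correlation (HGR). For a prediction $\hat Y=h(X)$ of an outcome $Y$ and a sensitive attribute $Z$, they formulated equalized odds as

$$\min_{h\in\mathcal H}\mathcal L(h)\quad\text{subject to}\quad \operatorname*{ess\,sup}_y\ \mathrm{HGR}(\hat Y,Z\mid Y=y)\le\varepsilon. \tag{1}$$

They relaxed (1) to a $\chi^2$ penalty computed from a kernel density estimate. They observed that this penalty overfits, more so for equalized odds than for demographic parity, and they pointed to sample complexity as the cause.

In applications, the appeal of (1) is that $\varepsilon$ is an absolute threshold. It bounds the correlation of every transformation of the score with every transformation of the attribute. Such a threshold is useful only if it holds on new individuals.

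Statistically, this strength is the difficulty. HGR is a supremum over all measurable functions, so it detects dependence at scales that no sample resolves. To our knowledge, no finite-sample solution of (1) was known for continuous variables, at any rate.

Our first contribution is a way around this difficulty (Theorem 2.2). We resample the binary digits of the prediction from a random position onward. This moves the prediction by $O(\alpha\log(1/\alpha))$ on average, and it turns an approximate, finite-dimensional form of the constraint into the exact one. The result needs no assumption on the distribution.

Our second and main contribution is the minimax sample complexity of (1), simultaneously in the tolerance, the excess risk and the size of the class (Theorem 3.1). For a scalar attribute and Lipschitz densities it reads as follows, up to logarithms.

| Criterion | Samples necessary and sufficient | Smallest enforceable $\varepsilon$ for fixed $D,\alpha$ |
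|---|---|---|
| Demographic parity | $D(\alpha\varepsilon)^{-2}+\sqrt D(\alpha\varepsilon^2)^{-5/4}$ | $n^{-2/5}$ |
| Equalized odds | $D(\alpha\varepsilon)^{-3}+\sqrt D(\alpha\varepsilon^2)^{-7/4}$ | $n^{-2/7}$ |

The gap between the two criteria is therefore intrinsic. Both rates are faster than the rates $n^{-1/4}$ and $n^{-1/5}$ for estimating the corresponding Lipschitz joint densities. The lower bound already holds for two-valued models, so continuous predictions cost only logarithmic factors.

Section 2 presents the randomization and the estimator. Section 3 proves the upper bound and discusses earlier work. Section 4 proves the lower bound, and shows that a learner which returns an unmodified member of $\mathcal H$ fails at every sample size.

## 2. HGR as an Enforceable Criterion

### 2.1. Overview of the Setting

We observe independent copies of $(X,Y,W,Z)$. The features $X$ lie in an arbitrary measurable space, $Y\in[0,1]$ is the outcome, and $Z\in[0,1]^d$ is the attribute, with $d\ge1$. Fairness is required conditionally on $W\in[0,1]^p$. *Equalized odds* is the case $W=Y$, and *demographic parity* is the case $p=0$.

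A predictor is a possibly randomized rule that draws $\hat Y\in[0,1]$ from $X$ alone. Its risk is $\mathcal L(\hat Y)=\mathbf E\,\ell(\hat Y,Y)$, where $\ell$ takes values in $[0,1]$ and is $2$-Lipschitz in its first argument. This includes the squared loss.

Recall that $\mathrm{HGR}(U,Z)=\sup_{f,g}\operatorname{corr}(f(U),g(Z))$, with value $0$ for constant $U$. By Cauchy-Schwarz (Rényi, 1959),

$$\mathrm{HGR}(U,Z)\le\varepsilon\iff \operatorname{Var}\mathbf E[f(U)|Z]\le\varepsilon^2\operatorname{Var}f(U)\ \text{ for all bounded }f. \tag{2}$$

We write $\mathrm{HGR}|_\infty(\hat Y)=\operatorname{ess\,sup}_w\mathrm{HGR}(\hat Y,Z\mid W=w)$.

Fix $s,t>0$ and $\Lambda\ge2$. A function is *$s$-smooth* if its partial derivatives of order less than $s$ are bounded by $\Lambda$, and those of order $\lceil s\rceil-1$ are Hölder with exponent $s+1-\lceil s\rceil$ and constant $\Lambda$. On a cube of side $b$, such a function is within $O(b^s)$ of a Taylor polynomial of degree less than $s$.

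**Definition 2.1.** The model $\mathcal P$ consists of the laws under which $(W,Z)$ has a conditional density $\pi(w,z|x)\in[1/\Lambda,\Lambda]$ given $X=x$ that is $t$-smooth in $w$ and $s$-smooth in $z$.

Nothing is assumed about the law of $X$ or about how $\pi$ depends on $x$. The marginal densities are $\pi(w,z)$ and $\pi(w)$. By Bayes' rule, the law of $X$ given $W$, or given $(W,Z)$, has a density in $[\Lambda^{-2},\Lambda^2]$ with respect to the law of $X$.

Constants denoted by $c,C$, or hidden in $\lesssim$, $\asymp$ and $O(\cdot)$, depend only on $(p,d,s,t,\Lambda)$.

### 2.2. On a Finite Characterization of HGR

Let $\alpha=2^{-L}$ with $L\ge1$. Let $\mathcal T$ be the set of dyadic intervals in $[0,1]$ of levels $0,\dots,L-1$, so that $|\mathcal T|<1/\alpha$. The Haar function $e_I$ equals $1$ on the left half of $I$, $-1$ on the right half, and $0$ elsewhere.

**The randomization.** Draw $J\in\{0,\dots,L\}$ with $\mathbb P(J=0)=\alpha$ and $\mathbb P(J=j)=\alpha2^{j-1}$ for $j\ge1$. For $a\in[0,1]$, let $Sa$ be uniform on the dyadic interval of level $J$ that contains $a$. Then

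$$\mathbf E|Sa-a|\le\alpha(1+L/2). \tag{3}$$

A move at scale $r$ has probability of order $\alpha/r$, as for Cauchy noise.

**Theorem 2.2.** *Let $(A,Z)$ be any pair of random variables with $A\in[0,1]$. Put $e(A)=(e_I(A))_{I\in\mathcal T}$ and*

$$G_e=\operatorname{Cov}\mathbf E[e(A)|Z],\qquad \Sigma_e=\operatorname{Cov}e(A),\qquad V=\operatorname{diag}\Big(\frac{\mathbb P(A\in I)}{|I|}+|I|\Big).$$

*If $\mathrm{HGR}(A,Z)\le\varepsilon$, then $G_e-\varepsilon^2\Sigma_e\preceq0$. Conversely,*

$$G_e-\varepsilon^2\Sigma_e\preceq\tfrac12\alpha\varepsilon^2V\quad\Longrightarrow\quad\mathrm{HGR}(SA,Z)\le\varepsilon.$$

*Proof.* The first claim is (2) for linear combinations of the $e_I$.

For the second, let $f$ be bounded and put $f_I=|I|^{-1}\int fe_I$. Averaging over the intervals of level $j$ removes the Haar terms of levels $j$ and higher. Hence

$$F(a):=\mathbf Ef(Sa)=\int f+\sum_{I\in\mathcal T}c_Ie_I(a),\qquad c_I=\mathbb P(J>\text{level of }I)\,f_I.$$

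By Parseval's identity, the variance of $f$ under the uniform law on a dyadic interval $I$ is at least $f_I^2$. On $[0,1]$ it is at least $\sum_{\mathcal T}|I|f_I^2$. Conditioning on $J$ gives

$$\operatorname{Var}f(Sa)\ge\frac\alpha2\sum_{I\in\mathcal T}\Big(\frac{\mathbf 1\{a\in I\}}{|I|}+|I|\Big)f_I^2.$$

Here the event $J=0$ supplies all the terms $|I|f_I^2$, and also the indicator term for $I=[0,1]$. Since $|c_I|\le|f_I|$, we get $\mathbf E\operatorname{Var}(f(SA)|A)\ge\frac\alpha2c^\top Vc$. Therefore

$$\begin{aligned}\operatorname{Var}\mathbf E[f(SA)|Z]=c^\top G_ec&\le\varepsilon^2\big(c^\top\Sigma_ec+\tfrac\alpha2c^\top Vc\big)\\&\le\varepsilon^2\big(\operatorname{Var}F(A)+\mathbf E\operatorname{Var}(f(SA)|A)\big)=\varepsilon^2\operatorname{Var}f(SA).\end{aligned}$$

We conclude by (2). □

Witsenhausen (1975) expresses the HGR of finitely valued variables through a matrix. Theorem 2.2 plays that role for an arbitrary real prediction, and it leaves a margin $\frac12\alpha\varepsilon^2V$ for statistical error. When $A$ is uniform, $\Sigma_e$ has diagonal entries $|I|$, while those of $V$ are of order one. The relative margin thus grows at fine scales, where estimation is hardest.

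### 2.3. Statistical Estimation

We now estimate $G_e-\varepsilon^2\Sigma_e$, conditionally on $W=w$, to within this margin.

**Parameters.** Fix $D\ge1$ and $\varepsilon,\eta\in(0,1]$. For a large constant $C_0$, set

$$\lambda=C_0\log\frac{eD}{\alpha\varepsilon\eta},\qquad k=L+\lceil4\log_2\lambda\rceil,\qquad\delta=\varepsilon2^{-k}\le\frac{\alpha\varepsilon}{\lambda^4},$$

$$n=\Big\lceil\lambda^3\Big(D\delta^{-2-p/t}+\sqrt D(\delta\varepsilon)^{-1-p/(2t)-d/(4s)}\Big)\Big\rceil.$$

The data are split into $\lceil\lambda\rceil+5$ batches of size $n$. Batches 1 and 5 are reserved for Section 3. Let $\mathcal W$ be a grid in $[0,1]^p$ of mesh $\delta^{2/\min(t,1)}$.

Hidden constants never depend on $C_0$ until its value is fixed at the end of the proof. As $C_0$ grows, $L$, $k$, $\log n$, $\log|\mathcal W|$ and $\log(1/\eta)$ become arbitrarily small fractions of $\lambda$, uniformly in $(D,\alpha,\varepsilon,\eta)$.

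**Windows and cells.** Fix $w\in\mathcal W$. For $0\le i\le k$, let $Q_i\subset[0,1]^p$ be a cube of side $(\varepsilon2^{-i})^{1/t}$ containing $w$. Let $K_i$ be the reproducing kernel at $w$ of the polynomials of degree less than $t$ in $L^2(Q_i)$, extended by zero. Then $|K_i|\lesssim1/|Q_i|$, and

$$\Big|\int K_ig-g(w)\Big|\lesssim\varepsilon2^{-i}\quad\text{for every $t$-smooth }g. \tag{4}$$

For $p=0$, take $K_i=|Q_i|=1$.

Partition $[0,1]^d$ into $m$ dyadic *fine cells*, of the largest side not exceeding $(\delta\varepsilon)^{1/(2s)}$. Let $\Pi$ be the orthogonal projection onto the functions that are polynomials of degree at most $4\lceil s\rceil$ on each cell. Its kernel $\Pi(z,z')$ is $O(m)$ and vanishes unless $z,z'$ share a cell. In particular, $\Pi$ is bounded on $L^\infty$.

The effective sample sizes $N_i=n|Q_i|$ satisfy

$$N_i\ge\frac{\lambda^3D}{\delta^2},\qquad N_iN_j\gtrsim\frac{\lambda^6Dm}{(\delta\varepsilon)^2}\quad\text{when }i+j\le k. \tag{5}$$

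**The target.** Given a model $h$, put $A=h(X)$ and $v_I=\mathbb P(A\in I)/|I|+|I|$. Let $\hat v_I$ be the same expression with the empirical frequency on batch 2. Define the feature vector $\psi(a)=(e_I(a)/\sqrt{\hat v_I})_{I\in\mathcal T}$. Treating $\psi$ as fixed, and working conditionally on $W=w$, define

$$\mu=\mathbf E\psi(A),\qquad\Sigma=\operatorname{Cov}\psi(A),\qquad G=\operatorname{Cov}\mathbf E[\psi(A)|Z],$$

$$M=G-\varepsilon^2\Sigma,\qquad\rho=\varepsilon+\sqrt{\operatorname{tr}G}.$$

**The estimator.** On batch 2, let $\hat\pi=n^{-1}\sum_lK_k(W_l)$. Let $\hat P$ be the signed measure with mass $K_k(W_l)/(n\hat\pi)$ at each $A_l$. Put $\hat\mu=\hat P\psi$ and $\hat\Sigma=\hat P\psi\psi^\top-\hat\mu\hat\mu^\top$. On batch 3, compute

$$\hat\theta_i(z)=\frac1n\sum_lK_i(W_l)\,\Pi(z,Z_l)\,(\psi(A_l)-\hat\mu).$$

Let $\hat\theta_i'$ be the same statistic on batch 4. Write $\langle u,u'\rangle=\int u(z)u'(z)^\top\omega(z)\,dz$, where $\omega$ is the estimate of $1/\pi(w,\cdot)$ constructed in Appendix A.2. Finally, let $\hat M$ be the symmetric part of

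$$\frac1{\hat\pi}\Big(\sum_{i+j=k}\langle\hat\theta_i,\hat\theta'_j\rangle-\sum_{i+j=k-1}\langle\hat\theta_i,\hat\theta'_j\rangle\Big)-\varepsilon^2\hat\Sigma. \tag{6}$$

A narrow window is only paired with a wide one, which keeps the variance small. The first-order biases of the wide windows cancel between the two sums.

**Lemma 2.3.** *Let $P\in\mathcal P$, and suppose that $s\ge d/4$ or that the law of $(W,Z)$ is known. Fix a set $\mathcal H_0$ of at most $e^{\lambda D/4}$ models and one $h'\in\mathcal H_0$. With probability at least $1-\eta/2$, the following hold for all $h\in\mathcal H_0$ and $w\in\mathcal W$.*

*(i) $v_I/2\le\hat v_I\le2v_I$ for all $I\in\mathcal T$.*

*(ii) If*

$$\|\hat\theta_i\|_2\le\lambda^2\big(\varepsilon+\sqrt{m/N_i}\big)\quad\text{for }0\le i\le k, \tag{7}$$

*then $\|\hat M-M\|_{\rm op}\lesssim\lambda^3\delta\rho$.*

*(iii) For $h=h'$, we have $\|\hat\theta_i\|_2\lesssim\rho+\sqrt\lambda\,\varepsilon+\lambda\sqrt{m/N_i}$ for all $i$.*

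The proof is in Appendix A. Since $\hat v_I\ge|I|$ and $\sum_{\mathcal T}|I|=L$, part (i) gives

$$\sup_a\|\psi(a)\|^2\le1/\alpha,\qquad\mathbf E\|\psi(A)\|^2\le2L\le\lambda. \tag{8}$$

Thus $\psi$ has about $1/\alpha$ coordinates, but only a logarithmic second moment. This is why continuous predictions come almost free.

## 3. Fairness Aware Learning at the Optimal Rate

Let $\mathcal H$ be a class of $[0,1]$-valued functions of pseudo-dimension at most $D$. This means that the sets $\{(x,y):h(x)\ge y\}$ have VC dimension at most $D$. We assume the usual measurability conditions. Put

$$\mathcal L^*_\varepsilon=\inf\{\mathcal L(h):h\in\mathcal H,\ \mathrm{HGR}|_\infty(h(X))\le\varepsilon\},\qquad\inf\emptyset=\infty.$$

A learner *succeeds* if the predictor it returns satisfies

$$\mathrm{HGR}|_\infty(\hat Y)\le\varepsilon\qquad\text{and}\qquad\mathcal L(\hat Y)\le\mathcal L^*_\varepsilon+\alpha.$$

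Both quantities refer to a new individual, with the training sample held fixed. The learner knows $\mathcal H$, the loss and all numerical parameters.

**Theorem 3.1.** *Let*

$$n^*=D(\alpha\varepsilon)^{-2-p/t}+\sqrt D\,(\alpha\varepsilon^2)^{-1-p/(2t)-d/(4s)}.$$

*There are positive constants $C,c,\varepsilon_0,\alpha_0$, depending only on $(p,d,s,t,\Lambda)$, with the following properties.*

*(a) Suppose that $s\ge d/4$ or that the law of $(W,Z)$ is known. For every $\mathcal H$ and all $\alpha,\varepsilon,\eta\in(0,1]$, some learner uses at most $Cn^*\log^C(eD/(\alpha\varepsilon\eta))$ samples and succeeds with probability at least $1-\eta$ under every $P\in\mathcal P$.*

*(b) For every integer $D\ge1$ there is a class $\mathcal H$ such that, for the squared loss and all $\varepsilon\le\varepsilon_0$ and $\alpha\le\alpha_0$, every learner using at most $cn^*$ samples succeeds with probability less than $3/4$ under some $P\in\mathcal P$. This holds even if $(W,Z)$ is known to be uniform and, for $p\ge1$, $Y$ is the first coordinate of $W$.*

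Equivalently, the optimal excess risk from $n$ samples is, up to logarithms,

$$\min\Big\{1,\ \frac{r_n}{\varepsilon}+\Big(\frac{r'_n}{\varepsilon}\Big)^2\Big\},\qquad r_n=\Big(\frac Dn\Big)^{\frac1{2+p/t}},\quad r'_n=\Big(\frac{\sqrt D}n\Big)^{\frac1{2+p/t+d/(2s)}}.$$

The dimension of the conditioning variable counts in full. The dimension of the attribute counts half, and only in the term with $\sqrt D$.

*Proof of (a).* Take $\alpha=2^{-L}$, the parameters of Section 2.3, and $c_0=1/(8\Lambda^2)$. The learner has three steps.

1. Call two models equivalent if they send each point of batch 1 to the same interval of level $L$. Let $\mathcal H_0$ contain one member of each class.
2. Accept $h\in\mathcal H_0$ if, at every $w\in\mathcal W$, condition (7) holds and $\hat M\preceq c_0\alpha\varepsilon^2\,\mathrm{Id}$.
3. Let $\hat h$ minimize the empirical risk on batch 5 among accepted models, and return $S\hat h(X)$. If no model is accepted, return a constant.

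By Sauer's lemma, $|\mathcal H_0|\le(n2^L+1)^D\le e^{\lambda D/4}$. If $\mathcal L^*_\varepsilon<\infty$, fix a feasible $h^*$ with $\mathcal L(h^*)\le\mathcal L^*_\varepsilon+\alpha$, and let $h'\in\mathcal H_0$ represent it. Otherwise choose $h'$ arbitrarily. Apply Lemma 2.3 conditionally on batch 1, and work on its event.

We use two observations. First,

$$M\preceq C(\alpha\varepsilon^2+\lambda^3\delta\rho)\,\mathrm{Id}\quad\Longrightarrow\quad\rho\lesssim\sqrt\lambda\,\varepsilon\ \text{ and }\ \lambda^3\delta\rho\lesssim\lambda^{-1/2}\alpha\varepsilon^2. \tag{9}$$

To see this, take traces. The dimension is less than $1/\alpha$, and $\operatorname{tr}\Sigma\lesssim\lambda$ by (8). So $\rho^2\lesssim\lambda\varepsilon^2+\varepsilon\rho$, which gives both conclusions.

Second, $M$ is defined for every $w$. Since $\|\psi\|^2\le1/\alpha$ and the densities are Hölder and bounded below,

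$$\|M(w)-M(w')\|_{\rm op}\lesssim|w-w'|^{\min(t,1)}/\alpha. \tag{10}$$

Between $w$ and a nearest grid point, this is $O(\delta^2/\alpha)=O(\lambda^{-8}\alpha\varepsilon^2)$.

**Every accepted model becomes fair.** For an accepted $h$, Lemma 2.3(ii) gives the hypothesis of (9) on the grid. By (9) and (10), for $C_0$ large, $M(w)\preceq2c_0\alpha\varepsilon^2\,\mathrm{Id}$ for every $w$.

Let $G_e,\Sigma_e,V$ be the matrices of Theorem 2.2 for the law of $(h(X),Z)$ given $W=w$. Then $\operatorname{diag}(\hat v)\preceq2\operatorname{diag}(v)\preceq2\Lambda^2V$. Undoing the normalization of $\psi$ gives

$$G_e-\varepsilon^2\Sigma_e\preceq2c_0\alpha\varepsilon^2\operatorname{diag}(\hat v)\preceq\tfrac12\alpha\varepsilon^2V.$$

Hence $\mathrm{HGR}|_\infty(Sh(X))\le\varepsilon$. This settles the case $\mathcal L^*_\varepsilon=\infty$.

**The model $h'$ is accepted.** We use the following bound of Blumer et al. (1989). Suppose a class of sets cuts at most $N$ subsets from any $2n$ points, and $n\beta\ge8$. Then, outside an event of probability $2N2^{-n\beta/2}$, every set in the class that misses an $n$-sample has probability at most $\beta$.

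Apply it to the sets on which $h$ and $h^*$ fall in different intervals of level $L$, with $N=(2n2^L+1)^D$ and $\beta=\delta^2$. Since $n\delta^2\ge\lambda^3D$, with probability at least $1-\eta/4$ this set has probability at most $\delta^2$ for $h=h'$.

Now replace $h'(X)$ by $h^*(X)$ in the definition of $M$, keeping $\psi$ unchanged. As $\psi$ is constant on intervals of level $L$, this changes $M$ by $O(\delta^2/\alpha)$. By (2), the resulting matrix is negative semidefinite for almost every $w$. So for $h'$ we have $M(w)\preceq C(\delta^2/\alpha)\,\mathrm{Id}$ almost everywhere, and everywhere by (10).

Then (9) gives $\rho\lesssim\sqrt\lambda\,\varepsilon$, and Lemma 2.3(iii) gives (7). Finally, Lemma 2.3(ii) and (9) give $\hat M\preceq C\lambda^{-1/2}\alpha\varepsilon^2\,\mathrm{Id}$. For $C_0$ large, $h'$ is accepted.

**Risk.** By Hoeffding's inequality, with probability at least $1-\eta/4$ all empirical risks on $\mathcal H_0$ are within $\alpha$ of the true risks. Therefore

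$$\mathcal L(\hat h)\le\mathcal L(h')+2\alpha\le\mathcal L(h^*)+4\alpha+\delta^2\le\mathcal L^*_\varepsilon+6\alpha.$$

By (3), the output has excess risk at most $(L+8)2^{-L}$. Choosing the smallest $L$ for which this is below the prescribed excess risk changes the sample size by logarithmic factors only. □

**Note on finite classes.** If $\log|\mathcal H|\le D$, we can take $\mathcal H_0=\mathcal H$. Each model is then tested through $(h(X),W,Z)$ alone, so Definition 2.1 is needed only with each $h(X)$ in place of $X$. This allows models that take $Z$ as an input.

### 3.1. State of the Art

Several works develop optimization methods for HGR or its $\chi^2$ bound, including Grari et al. (2020), Baharlouei et al. (2020) and Lowy et al. (2022). Fukuchi and Sakuma (2015) prove generalization bounds for $f$-divergence constraints on discrete variables. None of these gives a finite-sample solution of (1) for continuous variables.

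Statistical guarantees for fair learning mostly concern finitely many groups (Woodworth et al., 2017; Agarwal et al., 2019; Chzhen and Schreuder, 2022) or discretized variables (Oneto et al., 2020). For continuous attributes, recent work turns to weaker criteria, such as parity of means (Petrulionyte et al., 2026).

Two results are closest to ours. Kong et al. (2025) obtain convergence rates for an averaged integral probability metric with a continuous attribute, and they cite the lack of an accurate estimator of HGR. Generali Lince et al. (2026) treat a discrete attribute with a continuous conditioning variable. They obtain a rate $n^{-1/3}$ for an averaged Wasserstein criterion, with a matching lower bound for estimating the optimal fair predictor. A small value of either criterion is compatible with an HGR equal to one.

Several of our tools are borrowed:

- Randomizing an output to reduce maximal correlation is familiar in privacy (Asoodeh et al., 2019), as is multiscale noise built on the Haar system (Boedihardjo et al., 2024).
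- The halved dimension and the threshold $d/4$ are characteristic of quadratic functionals (Bickel and Ritov, 1988). See Neykov et al. (2021) for related rates in conditional independence testing.
- The combination in (6) is that of Smolyak (1963). Hyperbolic truncations and expansions of an inverse density appear in Robins et al. (2008).
- Section 4.1 uses the second moment method (Ingster and Suslina, 2003). Section 4.2 hides dependence in low-order digits, in the spirit of Shah and Peters (2020).

## 4. Lower Bounds

Fix a $C^\infty$ function $g_0$ supported in $\{z_1<1/2\}$, with $\int g_0=0$ and $\int g_0^2=1$.

For $p\ge1$, fix a $C^\infty$ function $0\le\phi\le1$ that is supported in $(0,1/2)^p$ and equals $1$ near $w_0=(1/4,\dots,1/4)$. For $b\le1$, put $\phi_b(w)=\phi(w_0+(w-w_0)/b)$. Also fix a $C^\infty$ function $\beta$ supported in $(1/2,1)^p$, of small Hölder norm, with $\int\beta=0$ and $\kappa:=\int w_1\beta(w)\,dw\in(0,1/4]$. Set $Y=W_1$.

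For $p=0$, take $\phi=\phi_b=1$, $\beta=0$ and $\kappa=1/4$. Let $Y$ be Bernoulli, independent of $Z$ given $X$, with the conditional mean stated in each construction.

### 4.1. Proof of Theorem 3.1(b)

**Construction.** Let $X=(j,\xi_1,\xi_2)$ be uniform on $\{1,\dots,D\}\times\{\pm1\}^2$. For $\sigma\in\{\pm1\}^D$, put

$$\xi_\sigma^\pm=\tfrac12(\xi_1+\xi_2)\pm\tfrac12\sigma_j(\xi_1-\xi_2).$$

These are the two bits, in an order chosen by $\sigma_j$. The class consists of the $2^D$ functions $h_\sigma=\frac12+\kappa\xi^-_\sigma$, so its pseudo-dimension is at most $D$. Define $P_{\sigma,g}$ by

$$\pi(w,z|x)=1+\big(\beta(w)+\varepsilon\phi(w)g_0(z)\big)(\xi_1+\xi_2)+a\,\phi_b(w)g(z)\,\xi^+_\sigma.$$

Both bits are equally predictive, but one of them carries extra information on $Z$.

Let $\alpha_0=\kappa^2/4$ and $\alpha'=\alpha/\kappa^2\le1/4$. Take $b=(Ca)^{1/t}$, with one of two choices of $a$ and $g$.

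1. $a=4\alpha'\varepsilon$ and $g=g_0$.
2. $a=\varepsilon\sqrt{32\alpha'}$ and $g=\sum_{l=1}^m\tau_lg_l$, with independent uniform signs $\tau_l$. The $g_l$ are rescaled copies of a smooth bump, with $\int g_l=0$ and $\int g_l^2=1/m$. They are supported on $m\asymp a^{-d/s}$ disjoint cubes in $\{z_1>1/2\}$, of side comparable to $(Ca)^{1/s}$.

Choose $C$ large and then $\varepsilon_0$ small. Then $\pi\in[1/2,3/2]$ and $P_{\sigma,g}\in\mathcal P$. The pair $(W,Z)$ is uniform, and $\mathbf E[Y|X]=\frac12+\kappa(\xi_1+\xi_2)$.

The model $h_\sigma$ is feasible. If $\beta(w)\ne0$, then $Z$ is independent of $X$ given $W=w$. Otherwise $X$ is uniform given $W=w$, and $\mathbf E[\xi^-_\sigma|w,z]=\varepsilon\phi(w)g_0(z)$, so the conditional HGR is $\varepsilon\phi(w)$. It follows that $\mathcal L^*_\varepsilon\le\mathcal L(h_\sigma)=\operatorname{Var}Y-\kappa^2$.

**A successful predictor is correlated with $\sigma$.** For any predictor, define

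$$T=\mathbf E[\xi_1+\xi_2|\hat Y],\qquad\nu=\mathbf ET^2,\qquad c_i=\tfrac12\mathbf E\big[T(\xi_1-\xi_2)\mathbf 1\{j=i\}\big].$$

These depend on the predictor only, since the law of $X$ is fixed. By Cauchy-Schwarz, $\sum_ic_i^2\le\nu/(2D)$.

The risk is at least $\operatorname{Var}Y-\kappa^2\nu$. So success requires $\nu\ge1-\alpha'$.

Suppose also that $\sum_i\sigma_ic_i>-\nu/4$. Then $u:=\mathbf E[T\xi^+_\sigma]=\nu/2+\sum_i\sigma_ic_i>\nu/4$. For $w$ near $w_0$,

$$\operatorname{Var}(T|w)=\nu,\qquad\mathbf E[T|w,z]=\varepsilon\nu g_0(z)+aug(z).$$

By (2), the squared conditional HGR is at least $\nu(\varepsilon+a/4)^2$ in case 1, and at least $\nu(\varepsilon^2+a^2/16)$ in case 2. Both are at least $(1-\alpha')(1+2\alpha')\varepsilon^2>\varepsilon^2$. Thus success implies the event

$$\mathcal A=\Big\{\nu\ge\tfrac12,\ \sum_i\sigma_ic_i\le-\nu/4\Big\}.$$

**The sample carries too little information.** Draw $\sigma$ uniformly. Suppose first that the $n$ observations come from the law $P_0$ with $a=0$. The learner's output is then independent of $\sigma$. By symmetry and Hoeffding's inequality,

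$$\mathbb P_0(\mathcal A)\le\min\{1/2,\,e^{-D/32}\}\le2^{-9/10}e^{-D/320}.$$

For fixed $\sigma$, the likelihood ratio of $\mathbf E_gP_{\sigma,g}^{\otimes n}$ to $P_0^{\otimes n}$ has second moment

$$\mathbf E_{g,g'}\Big(1+a^2\,\mathbf E_X\!\iint\frac{\phi_b(w)^2g(z)g'(z)}{\pi_0(w,z|X)}\,dw\,dz\Big)^n,$$

where $g'$ is an independent copy of $g$.

In case 1 this is at most $\exp(2na^2b^p)$. In case 2 the expression in parentheses is $1+\sum_l\tau_l\tau_l'x_l$, with $0\le x_l\le2a^2b^p/m$. The second moment is then at most $\prod_l\cosh(nx_l)\le\exp(2n^2a^4b^{2p}/m)$.

These bounds are at most $e^{D/320}$ when $n\le cDa^{-2-p/t}$ and when $n\le c\sqrt D\,a^{-2-p/t-d/(2s)}$, respectively. Up to constants, these thresholds are the two terms of $n^*$. Use the case with the larger one. By Cauchy-Schwarz, the average probability of success is at most

$$\big(e^{D/320}\,\mathbb P_0(\mathcal A)\big)^{1/2}\le2^{-9/20}<3/4.\qquad\square$$

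### 4.2. Unmodified Predictors Cannot Be Audited

**Proposition 4.1.** *There are a model $h$ and a law $P_0\in\mathcal P$ with $\mathrm{HGR}|_\infty(h(X))=0$ such that the following holds for every $n$. The law $P_0^{\otimes n}$ is a total variation limit of mixtures of laws $P^{\otimes n}$, where $P\in\mathcal P$ and $\mathrm{HGR}|_\infty(h(X))\ge2\varepsilon_0$ under $P$.*

*Moreover, take $\mathcal H=\{h,1/2\}$, the squared loss, $\varepsilon\le\varepsilon_0$ and $\alpha\le\alpha_0$. At no sample size does a learner with values in $\mathcal H$ succeed with probability $3/4$ throughout $\mathcal P$.*

*Proof.* Let $X$ be uniform on $[0,1]$ and let $\pi_0(w,z|x)=1+\beta(w)(2x-1)$. Put $h(x)=\mathbf E[Y|X=x]=\frac12+\kappa(2x-1)$.

Let $f_\sigma=\sum_I\sigma_Ie_I$, where $I$ ranges over the intervals of level $N$ and the $\sigma_I$ are independent uniform signs. Define $P_\sigma$ by adding $2\varepsilon_0\phi(w)g_0(z)f_\sigma(x)$ to $\pi_0$. For $\varepsilon_0$ small, $P_\sigma\in\mathcal P$. The variable $f_\sigma(X)$ is a function of $h(X)$, and for $w$ near $w_0$ its conditional correlation with $g_0(Z)$ is $2\varepsilon_0$.

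When the $n$ features fall in distinct intervals, the likelihood averaged over $\sigma$ equals the likelihood under $P_0$. So the total variation distance is at most $n^22^{-N}$, which tends to zero with $N$.

Under $P_0$, the constant $1/2$ has excess risk $\kappa^2/3>\alpha_0$. The learner must therefore return $h$ with probability at least $3/4$. For large $N$, it then returns $h$ with probability above $1/2$ under some $P_\sigma$, where $h$ is infeasible. □

This applies to every penalized method that outputs a member of its model class, whichever estimator of HGR it uses.

## 5. Conclusion

Problem (1) can be solved from finite data with the constraint met exactly, and Theorem 3.1 gives its statistical cost up to logarithms. The guarantee comes from modifying the prediction slightly, since no audit can certify the unmodified one.

The result has four limits. The learner searches a cover of $\mathcal H$, so it is not computationally efficient for large $D$. The conditional densities must be bounded above and below. For $s<d/4$, the upper bound assumes that the law of $(W,Z)$ is known. Finally, predictions are scalar, and the logarithmic bound in (8) is specific to dimension one.

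## A. Proof of Lemma 2.3

Matrices carry the Frobenius norm unless stated otherwise. The norms $\|\cdot\|_2$ and $\|\cdot\|_\infty$ are taken in $z$.

We use Bernstein's inequality in Hilbert space (Pinelis, 1994). If $\|\xi\|\le b$ and $\mathbf E\|\xi\|^2\le v$, then with probability at least $1-2e^{-B}$ the mean of $n$ independent copies is within $O(\sqrt{vB/n}+bB/n)$ of $\mathbf E\xi$. Since $\pi\le\Lambda$, an average $n^{-1}\sum_lK_i(W_l)F(X_l,Z_l)$ therefore deviates from its mean by

$$O\Big(\sqrt{\frac B{N_i}}\Big(\int\mathbf E\|F(X,z)\|^2dz\Big)^{1/2}+\frac B{N_i}\sup\|F\|\Big). \tag{11}$$

Each application is conditional on the other batches. We take $B=\lambda D$ for statements about all $h\in\mathcal H_0$. We take $B=\lambda$ for statements that involve only $h'$, or no model at all. For $C_0$ large, the number of applications per model is at most $\eta e^{\lambda/2}/8$, and the same bound holds for the applications with $B=\lambda$. So all of them hold together with probability at least $1-\eta/2$.

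### A.1. Marginal Quantities

Write $P_I=\mathbb P(A\in I)$. By Bernstein's inequality, the empirical frequency differs from $P_I$ by $O((\delta\sqrt{P_I}+\delta^2)/\lambda)$. Since $\delta\le|I|$, this is at most $(P_I+|I|^2)/2$. This proves (i).

Let $P_w$ be the law of $A$ given $W=w$, and let $f\in\{\mathbf 1_I,e_I\}$. By (4), (5) and (11),

$$\frac1n\sum_lK_k(W_l)f(A_l)=\pi(w)P_wf+O(\delta\sqrt{P_I}+\delta^2).$$

Taking $f=1$ gives $\hat\pi=\pi(w)+O(\delta)$. Hence

$$|(\hat P-P_w)f|\lesssim\delta\sqrt{P_I+|I|^2}\lesssim\delta\sqrt{|I|\hat v_I}. \tag{12}$$

For a unit vector $x$, write $F=x^\top\psi=\sum_Ic_Ie_I$, so that $\sum_I\hat v_Ic_I^2=1$. Let $\bar F_I$ be the average of $F$ on $I$. Two dyadic intervals are nested or disjoint, so

$$F^2=\sum_Ic_I^2\mathbf 1_I+2\sum_Ic_I\bar F_Ie_I.$$

By Jensen's inequality on each level,

$$\sum_I|I|\bar F_I^2\le L\int F^2=L\sum_I|I|c_I^2\le L.$$

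Now (12) and Cauchy-Schwarz show that $(\hat P-P_w)F$ and $(\hat P-P_w)F^2$ are both $O(\delta\sqrt L)$. Also $|P_wF|\lesssim\sqrt\lambda$ by (8). Therefore

$$\|\hat\mu-\mu\|\lesssim\sqrt\lambda\,\delta,\qquad\|\hat\Sigma-\Sigma\|_{\rm op}\lesssim\lambda\delta. \tag{13}$$

In particular, $\mathbf E\|\psi(A)-\hat\mu\|^2\lesssim\lambda$ and $\sup_a\|\psi(a)-\hat\mu\|\lesssim\alpha^{-1/2}$.

From now on we condition on batch 2. Put $q(z)=\pi(w,z)$ and

$$\theta(z)=\mathbf E\big[(\psi(A)-\hat\mu)\,\pi(w,z|X)\big],\qquad\Theta=\theta\theta^\top.$$

Since $\theta(z)=q(z)(\mathbf E[\psi(A)|w,z]-\hat\mu)$, we have

$$\int\Theta/q=\pi(w)\big(G+(\mu-\hat\mu)(\mu-\hat\mu)^\top\big). \tag{14}$$

Taking traces gives $\|\theta\|_2\lesssim\rho$. We also have $\|\theta\|_\infty\lesssim\sqrt\lambda$, so $\|\Theta\|_2\lesssim\sqrt\lambda\,\rho$ and $\|\Theta\|_\infty\lesssim\lambda$. On a cube of side $b$, the function $\theta$ is within $O(\sqrt\lambda\,b^s)$ of its Taylor polynomial.

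### A.2. The Weights

Partition $[0,1]^d$ into $m'$ dyadic *coarse cells*, of the largest side not exceeding $\delta^{1/(2s)}$. The fine cells refine them. Let $\Pi'$ be the projection onto piecewise polynomials of degree at most $3\lceil s\rceil$ on the coarse cells. We set $\omega=\Pi'\tilde\omega$, with $\tilde\omega$ defined as follows.

If the law of $(W,Z)$ is known, take $\tilde\omega=1/q$. Otherwise, on each of the $R=\lceil\lambda\rceil$ remaining batches compute $\hat q_r(z)=n^{-1}\sum_lK_k(W_l)\Pi'(z,Z_l)$, and take

$$\tilde\omega=\frac1{2\Lambda}\sum_{j=0}^R\prod_{r=1}^j\Big(1-\frac{\hat q_r}{2\Lambda}\Big).$$

We claim that

$$\|\omega\|_\infty\lesssim1,\qquad\Big\|\int\Theta\,(\omega-1/q)\Big\|\lesssim\lambda\delta\rho. \tag{15}$$

**Approximation.** Let $\theta^\circ$ be the projection of $\theta$ onto piecewise polynomials of degree at most $\lceil s\rceil$ on the coarse cells. Then $\|\theta^\circ\|_2\lesssim\rho$ and $\|\theta-\theta^\circ\|_\infty\lesssim\sqrt{\lambda\delta}$.

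The functions $q$, $1/q$ and $1/q^2$ are within $O(\sqrt\delta)$ of their cellwise Taylor polynomials. For $g\in\{1,q^{-2}\}$, compare $\Theta g$ with the product of $\theta^\circ\theta^{\circ\top}$ and the Taylor polynomial of $g$. That product lies in the range of $\Pi'$, so

$$\|(\mathrm{Id}-\Pi')(\Theta g)\|_2\lesssim\sqrt{\lambda\delta}\,\rho. \tag{16}$$

By orthogonality,

$$\int\Theta\,(\omega-1/q)=\int(\Pi'\Theta)(\tilde\omega-1/q)-\int(\Theta-\Pi'\Theta)\big(1/q-\Pi'(1/q)\big).$$

The last term is $O(\sqrt\lambda\,\delta\rho)$ by (16). This proves (15) when the law is known.

**Unknown law.** Here $s\ge d/4$, so $m'\lesssim\delta^{-2}$. By (4), $\bar q:=\mathbf E\hat q_r$ satisfies $\bar q=\Pi'q+O(\delta)=q+O(\sqrt\delta)$.

On each coarse cell, apply (11) with $B=\lambda$ to the $L^2$-valued function $z\mapsto\Pi'(\cdot,z)$, restricted to that cell. The supremum norm of a polynomial on the cell is $O(\sqrt{m'})$ times its $L^2$ norm. Hence

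$$\|\hat q_r-\bar q\|_\infty\lesssim\sqrt{\lambda m'/N_k}+\lambda m'/N_k\lesssim1/\lambda.$$

So $\bar q$ and all the $\hat q_r$ lie in $[1/(2\Lambda),2\Lambda]$. Every factor in $\tilde\omega$ then lies in $[0,1-1/(4\Lambda^2)]$, which gives the first part of (15).

Replace the $\hat q_r$ by $\bar q$ one at a time. Each replacement changes $\tilde\omega$ by $(\hat q_r-\bar q)g_r$, where $g_r$ does not depend on that batch and $|g_r|\le1$. By (11) with $F=\Pi'(g_r\Pi'\Theta)$, and by (5),

$$\Big\|\int(\Pi'\Theta)\,g_r\,(\hat q_r-\bar q)\Big\|\lesssim\sqrt{\frac{\lambda D}{N_k}}\,\sqrt\lambda\,\rho+\frac{\lambda^2D}{N_k}\lesssim\delta\rho.$$

The $R$ replacements thus contribute $O(\lambda\delta\rho)$. After them, $\tilde\omega$ is a geometric sum equal to

$$1/\bar q+O(\delta)=1/q+(q-\Pi'q)/q^2+O(\delta).$$

The remainder contributes $O(\delta\|\Theta\|_2)=O(\sqrt\lambda\,\delta\rho)$. The function $q-\Pi'q$ is $O(\sqrt\delta)$ and is orthogonal to the range of $\Pi'$. By the two cases of (16), $(\Pi'\Theta)/q^2$ is within $O(\sqrt{\lambda\delta}\,\rho)$ of that range. So the middle term also contributes $O(\sqrt\lambda\,\delta\rho)$. This proves (15).

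### A.3. Bias

Let $\theta^\dagger$ be the Taylor approximation of $\theta$ on the fine cells. Both $\theta-\theta^\dagger$ and $\theta-\Pi\theta$ are uniformly $O(\sqrt{\lambda\delta\varepsilon})$. The product $\omega\theta^\dagger$ lies in the range of $\Pi$, so $\langle\theta-\Pi\theta,\theta\rangle=\langle\theta-\Pi\theta,\theta-\theta^\dagger\rangle$. It follows that

$$\|\langle\Pi\theta,\Pi\theta\rangle-\langle\theta,\theta\rangle\|\lesssim\lambda\delta\varepsilon. \tag{17}$$

Write $\theta_i=\mathbf E\hat\theta_i=\Pi\theta+\zeta_i$. By (4), $\|\zeta_i\|_\infty\lesssim\sqrt\lambda\,\varepsilon2^{-i}$. Each product $\langle\zeta_i,\zeta_j\rangle$ with $i+j\ge k-1$ is $O(\lambda\delta\varepsilon)$, and the terms linear in $\zeta$ telescope. Thus

$$\begin{aligned}\sum_{i+j=k}\langle\theta_i,\theta_j\rangle-\sum_{i+j=k-1}\langle\theta_i,\theta_j\rangle&=\langle\Pi\theta,\Pi\theta\rangle+\langle\zeta_k,\Pi\theta\rangle+\langle\Pi\theta,\zeta_k\rangle+O(k\lambda\delta\varepsilon)\\&=\int\Theta/q+O(\lambda^2\delta\rho),\end{aligned} \tag{18}$$

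where the last step uses (15) and (17).

### A.4. Fluctuations

Let $u$ be a vector-valued function that does not depend on batch 4. Apply (11) with $F(x,z)=\Pi(u\omega)(z)\,(\psi(h(x))-\hat\mu)^\top$. This gives

$$\|\langle u,\hat\theta'_j-\theta_j\rangle\|\lesssim\lambda\sqrt{\frac D{N_j}}\,\|u\|_2+\frac{\lambda D}{\sqrt\alpha\,N_j}\|u\|_\infty. \tag{19}$$

The same bound holds for batch 3. Decompose

$$\langle\hat\theta_i,\hat\theta'_j\rangle-\langle\theta_i,\theta_j\rangle=\langle\hat\theta_i-\theta_i,\theta_j\rangle+\langle\hat\theta_i,\hat\theta'_j-\theta_j\rangle.$$

For the first term, $\|\theta_j\|_2\lesssim\rho+\sqrt\lambda\,\varepsilon$ and $\|\theta_j\|_\infty\lesssim\alpha^{-1/2}$. By (5) and (19), this term is $O(\delta\rho+\delta^2/\alpha)=O(\delta\rho)$.

For the second term, Bernstein's inequality with $B=\lambda$ shows that each product of $Q_i$ with a fine cell contains $O(N_i/m+\lambda)$ observations. This event does not involve $h$, and it gives

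$$\|\hat\theta_i\|_\infty\lesssim\alpha^{-1/2}(1+\lambda m/N_i).$$

Under (7), and for $i+j\le k$, the bounds (5) and (19) show that the second term is at most a constant times

$$\lambda^3\sqrt{\frac D{N_j}}\Big(\varepsilon+\sqrt{\frac m{N_i}}\Big)+\frac{\lambda D}{\alpha N_j}\Big(1+\frac{\lambda m}{N_i}\Big)\lesssim\lambda^{3/2}\delta\varepsilon.$$

There are $2k+1\le\lambda$ pairs $(i,j)$. Together with (18), this shows that the expression in parentheses in (6) equals $\int\Theta/q+O(\lambda^3\delta\rho)$. Dividing by $\hat\pi$ rather than $\pi(w)$ adds $O(\delta\|\Theta\|_2)$. Now (13) and (14) give (ii).

For (iii), apply (11) with $B=\lambda$ to the $L^2$-valued function $F(x,z)=(\psi(h'(x))-\hat\mu)\,\Pi(\cdot,z)$. Since $\|\Pi(\cdot,z)\|_2^2\lesssim m$ and $\alpha N_i\ge1$,

$$\|\hat\theta_i-\theta_i\|_2\lesssim\lambda\sqrt{m/N_i}+\lambda\sqrt{m/\alpha}\,/N_i\lesssim\lambda\sqrt{m/N_i}.$$

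Adding $\|\theta_i\|_2\lesssim\rho+\sqrt\lambda\,\varepsilon$ completes the proof. □
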